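# Second-Best Road Pricing with a Prescribed Number of Toll Links: Efficiency and Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how close to the system optimum a road network can be brought by pricing only $k$ of its links. Demands are fixed, the number of origin-destination pairs is arbitrary, and link costs are separable polynomials with nonnegative coefficients. Let $c\ge k$ be the dimension of the set of feasible link flows. For affine costs and tolls of either sign, we prove that the worst-case ratio of the best achievable total travel cost to the optimum is exactly $4/3-k/(3c)$. A greedy method based on convex quadratic programs attains this guarantee. When only subsidies are allowed, we determine the exact ratio for every degree. For tolls of either sign, we also determine the ratio asymptotically for large degree, with $k/c$ bounded away from one, and show that for quartic costs it lies between $1+1.15(1-k/c)$ and $1+1.52(1-k/c)$. The upper bounds follow from a sharp quantitative form of Carathéodory's theorem for cones.

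**Keywords:** Second-best road pricing, mathematical program with complementarity constraints, sparse solution, price of anarchy, approximation

**MSC2020 Classification:** 90B20, 90C26, 90C33, 91A14

## 1 Introduction

Marginal cost tolls turn a system optimum (SO) of a road network into a user equilibrium [2], but they usually put a charge on almost every link. To choose a few toll links together with their toll levels, Guo and Chen [8, Section 5.2] proposed the following mathematical program with complementarity constraints:

$$
\begin{array}{rl}
\min\limits_{u,v,f,\mu} & t(v)^Tv+\tau\|u\|_p^p\\
\text{s.t.} & \Lambda f=d,\quad v=\Delta f,\\
& 0\le f\ \perp\ \Delta^T(t(v)+u)-\Lambda^T\mu\ge 0,
\end{array}\tag{1.1}
$$

where $0<p<1$ and $\tau>0$. Here $f$ and $v$ are the path and link flows, $t(v)$ is the vector of link costs, and $u$ is the vector of tolls. The model does not restrict the sign of $u$, so subsidies are allowed. In the experiment of [8] on a network with 19 links, seven tolls essentially reproduce the optimal cost, and five tolls miss it by only $0.014\%$. This raises the question of how much of such a tradeoff is guaranteed: *what efficiency can always be achieved with $k$ well-chosen toll links?*

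The answer is known for $k=0$, where it is the price of anarchy. This equals $4/3$ for affine costs [17] and

$$
\rho_n:=\big(1-n(n+1)^{-(n+1)/n}\big)^{-1}
$$

for polynomial costs of degree at most $n$ [16]; see [5] for a proof by variational inequalities. At the other extreme, the minimum tollbooth problem seeks the fewest tolls that induce an SO flow [1, 10]. For intermediate cases there are hardness results, algorithms for parallel links, and heuristics for selecting toll links [9, 11, 19]. Worst-case guarantees are available when the *size* of the tolls or subsidies is limited [4, 7], and when a fraction of the *flow* is routed centrally [3, 12]. We know of no earlier bound for general networks that improves on the price of anarchy as a function of the *number* of toll links.

Let $c$ be the dimension of the set of feasible link flows. For fixed demands and separable polynomial costs of degree at most $n$ with nonnegative coefficients, let $R_n(k,c)$ be the worst-case ratio of the least equilibrium cost achievable with $k\le c$ toll links to the SO cost. Let $R_n^-(k,c)$ and $R_n^+(k,c)$ be the corresponding ratios under the restrictions $u\le0$ and $u\ge0$. We obtain the following results.

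- For affine costs, Theorem 4.1 gives, for all $0\le k\le c$,
$$R_1(k,c)=\frac43-\frac{k}{3c}.$$
Given an SO flow and a basis of the space of flow differences, suitable tolls can be found by solving at most $2k$ convex quadratic programs per link of the network.

- For subsidies, Theorem 4.2 determines $R_n^-(k,c)$ for all $n$, $k$ and $c$. The value coincides with the bound of [3, 12] for a leader who routes the fraction $k/c$ of the traffic by the SCALE strategy. Theorem 4.3 shows that nonnegative tolls do no better in the worst case, and gives an upper bound on $R_1^+(k,c)$.

- For higher degrees, Corollary 4.1 gives $R_n(k,c)-1=(1+o(1))(1-k/c)(\rho_n-1)$ as $n\to\infty$, provided that $k/c$ stays bounded away from one. For quartic costs, which include those used in [8], Theorem 5.1 places $R_4(k,c)-1$ between $1.15(1-k/c)$ and $1.52(1-k/c)$.

These bounds do not come from diminishing returns. Example 2.1 gives affine networks with an inefficient equilibrium in which fewer than $c/3$ tolls produce no gain at all. We instead bound the loss by the value of an auxiliary convex program, and prove that each additional toll link removes a definite fraction of that value.

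Section 2 explains the role of $c$ and contains the lower bounds. Section 3 studies the auxiliary programs, and Section 4 derives the efficiency guarantees. Section 5 treats quartic costs and returns to the network of [8].

### 1.1 Notation and terminology

An *instance* consists of a directed network $(\mathcal V,\mathcal A)$, possibly with parallel links, a set of origin-destination (OD) pairs with demand vector $d>0$, and link costs

$$
t_a(v_a)=\sum_{j=0}^n b_{aj}v_a^j,\qquad b_{aj}\ge0,\quad a\in\mathcal A,
$$

where $n\ge1$. The link/path and OD/path incidence matrices are $\Delta$ and $\Lambda$. We set

$$
\mathcal F:=\{\Delta f:\Lambda f=d,\ f\ge0\},\qquad K:=\operatorname{span}(\mathcal F-\mathcal F),\qquad c:=\dim K .
$$

The elements of $K$ are circulations, so $c\le|\mathcal A|-|\mathcal V|+1$ for a weakly connected network. The total travel cost is $T(v):=t(v)^Tv$. Its minimizers over $\mathcal F$ are the SO flows, and its minimum is $T^*$. We assume that $c\ge1$ and $T^*>0$.

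A pair $(u,v)$ extends to a feasible point of (1.1) exactly when $v$ belongs to the nonempty set of equilibria

$$
\mathcal E(u):=\{v\in\mathcal F:(t(v)+u)^T(v'-v)\ge0\quad\forall v'\in\mathcal F\}.
$$

Let $\|u\|_0$ be the number of nonzero entries of $u$. For an integer $0\le k\le c$, define

$$
R_n(k,c):=\sup\ \inf\{T(v)/T^*:\ \|u\|_0\le k,\ v\in\mathcal E(u)\},
$$

where the supremum is over all instances of dimension $c$ and degree at most $n$. Adding the constraint $u\le0$ or $u\ge0$ defines $R_n^-(k,c)$ or $R_n^+(k,c)$, respectively. Our upper bounds hold for *every* equilibrium of the toll that we construct. The results are therefore unchanged if each toll is evaluated at its worst equilibrium.

Throughout, $e_a$ is a coordinate vector, $\theta:=k/c$ and $\sigma:=1-k/c$. Let $z\ge1$ be the solution of

$$
z^{n+1}-(n+1)z+\theta n=0. \tag{1.2}
$$

It exists and is unique, since the left side equals $-\sigma n$ at $z=1$ and increases strictly to infinity on $[1,\infty)$. Put

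$$
D=D_n(\theta):=(n+1)z-n,\qquad \Gamma_n(\theta):=\frac{z^{n+1}}{D}=1+\frac{\sigma n}{D}. \tag{1.3}
$$

Then $\Gamma_n(0)=\rho_n$, $\Gamma_n(1)=1$, and $\Gamma_1(\theta)=1+\sigma/(1+2\sqrt\sigma)$.

## 2 Limits of sparse pricing

We first show that $0\le k\le c$ is the relevant range for problem (1.1).

**Proposition 2.1** *Every local minimizer $(u,v,f,\mu)$ of problem (1.1) satisfies $\|u\|_0\le c$.*

**Proof.** Otherwise there is a vector $h\ne0$ that is orthogonal to $K$ and vanishes outside the support of $u$. The incidence vectors of two paths of one OD pair differ by an element of $K$. Hence $\Delta^Th=\Lambda^T\pi$ for some $\pi$, and $(u+sh,v,f,\mu+s\pi)$ is feasible for all $s\in\mathbb R$. The objective is strictly concave in $s$ near zero, which contradicts local optimality. ■

Three families of networks supply all our lower bounds.

**Proposition 2.2** *For all $n\ge1$ and $0\le k\le c$,*

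$$
\text{(i) } R_n(k,c)\ge1+\sigma(\rho_n-1),\qquad
\text{(ii) } R_n^-(k,c)\ge\Gamma_n(\theta),\qquad
\text{(iii) } R_n^+(k,c)\ge\Gamma_n(\theta).
$$

**Proof.** We may assume that $k<c$. Each network below has dimension $c$.

(i) Send one unit of flow through $c$ blocks in series. Each block consists of two parallel links with costs $x^n$ and $1$, and its optimal cost is $1/\rho_n$. At least $c-k$ blocks have no toll, and each of these has equilibrium cost $1$. The ratio is thus at least $\theta+\sigma\rho_n$.

(ii) Take a link $A\to B$ with cost $x^n$ and a unit demand from $A$ to $B$. Add $c$ origins, each with demand $(z-1)/(c-k)$ to $B$, a link to $A$ of cost $0$, and a link to $B$ of constant cost $z^n$. If $x$ is the flow on $A\to B$, the total cost is

$$
C(x)=x^{n+1}+z^n\big((z-1)/\sigma+1-x\big).
$$

Let $u\le0$ and $\|u\|_0\le k$. At least $c-k$ of the added origins have no subsidy on their two links. If an equilibrium had $x<z$, all these origins would send their whole demand through $A$, which would give $x\ge z$. Hence $x\ge z$, and $C$ is increasing on this range. From $z^{n+1}=D+\sigma n$ we get $z(\sigma+z^n(z-1))=D(z-\theta)$. The ratio is therefore at least

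$$
\frac{C(z)}{C(1)}=\frac{z^n(z-\theta)}{\sigma+z^n(z-1)}=\Gamma_n(\theta).
$$

(iii) Send the demand $cz$ over $c$ parallel links of cost $x^n$ and one more parallel link of constant cost $n+1$. If $x_1,\dots,x_c$ are the flows on the first $c$ links, then

$$
T=cD+\sum_{i=1}^c\omega(x_i),\qquad \omega(x):=x^{n+1}-(n+1)x+n\ge0 .
$$

Since $\omega(1)=0$, we have $T^*=cD$. Consider an equilibrium for $u\ge0$ with $\|u\|_0\le k$. If the constant link is unused, convexity gives $\sum_i\omega(x_i)\ge c\,\omega(z)=c\sigma n$. If it is used, then at least $c-k$ untolled links have $x_i^n\ge n+1$, and hence $\omega(x_i)\ge n$. In both cases $T/T^*\ge1+\sigma n/D$. ■

One might expect $k$ tolls to recover the fraction $k/c$ of the possible gain on each instance, which would give an upper bound matching (i). This is false.

**Example 2.1** Let $m\ge2$. Join $A$ to $C$ by $m$ parallel links of cost $x$ and by a path $A\to B\to C$ whose two links have constant cost $1$. The demand from $A$ to $C$ is $m+1$. For each of the two constant links $P\to Q$, add $m$ origins. Each has demand $4$ to $Q$, a link to $P$ of cost $0$, and a link to $Q$ of cost $7/8$. Then $c=3m$ and

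$$
T-T^*=\sum_{i=1}^m(x_i-1)^2+Y/8,
$$

where $x_i$ are the flows on the parallel links and $Y$ is the total flow on the links of cost zero. Without tolls, the loss $T-T^*$ is $1/m$.

Now put tolls of either sign on at most $m-1$ links. If the path $A\to B\to C$ is unused, then $\sum_i(x_i-1)=1$ and the loss is at least $1/m$. If it is used, its cost including tolls is at most $x_i$ for an untolled parallel link $i$. When $x_i\ge7/4$, the loss is at least $9/16$. Otherwise one of the two links of the path costs less than $7/8$, including its toll. One of the $m$ origins attached to that link has no toll on its own links, so $Y\ge4$ and the loss is at least $1/2$. Thus fewer than $c/3$ tolls never reduce the total cost.

## 3 Sparse approximation problems

Let $g_1,\dots,g_N$ be vectors in a Euclidean space of dimension $c$, and let

$$
F(r):=\sum_{j=1}^Nw_jr_j^{q_j},\qquad r\in\mathbb R^N_+,\qquad w_j>0,\quad 1\le q_j\le2 .
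$$

We want to write $\sum_jg_j$ as a combination of a few of the vectors plus a remainder $\sum_jr_jg_j$ for which $F(r)$ is small. For $S\subseteq\{1,\dots,N\}$, consider the convex program

$$
(Q_S)\qquad\min\ F(r)\quad\text{s.t.}\quad r\ge0,\quad\sum_{j=1}^N(1-r_j)g_j\in\operatorname{span}\{g_j:j\in S\}.
$$

The vector of all ones is feasible and $F$ is coercive. The optimal value $\Phi(S)$ is therefore attained, and $\Phi(\emptyset)\le\sum_jw_j$.

When all $q_j=1$, the bounds below follow from Carathéodory's theorem. When all $q_j=2$ and the sign constraints are dropped, they follow from a leverage score computation of the kind used in volume sampling [6]. See also [18] for a sharp approximate Carathéodory theorem with Euclidean error. Road pricing requires mixed exponents together with sign constraints. We handle these by the next lemma, whose reweighting argument is in the spirit of Lewis weights [13] and of sensitivity bounds for robust regression [14].

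**Lemma 3.1** *Let $\phi_j$, $j\in J$, be a finite nonempty family of linear forms on a space $L$ of dimension $\ell\ge1$. Let $W_j>0$ and $W:=\sum_{j\in J}W_j$. Then there is an index $i\in J$ such that every $\eta\in L$ with $\phi_i(\eta)=1$ satisfies*

$$
\sum_{j\in J}W_j\min\{1,\phi_j(\eta)^2\}\ge W/\ell. \tag{3.1}
$$

**Proof.** Suppose that for each $i$ some $\eta^i\in L$ with $\phi_i(\eta^i)=1$ violates (3.1). Put $m_j:=\max_i|\phi_j(\eta^i)|\ge1$, and define $B:L\to\mathbb R^J$ by $(B\eta)_j:=\sqrt{W_j}\,\phi_j(\eta)/m_j$. For every $i$,

$$
\|B\eta^i\|^2\le\sum_{j\in J}W_j\min\{1,\phi_j(\eta^i)^2\}<W/\ell .
$$

Let $\Pi$ be the orthogonal projector onto the range of $B$. By the Cauchy–Schwarz inequality, every $y$ in this range satisfies $y_j^2\le\Pi_{jj}\|y\|^2$. Given $j$, choose an index $i$ that attains $m_j$. Then

$$
W_j=(B\eta^i)_j^2\le\Pi_{jj}\|B\eta^i\|^2<\Pi_{jj}W/\ell .
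$$

Summing over $j$ gives $\operatorname{tr}\Pi>\ell$, although $\Pi$ has rank at most $\ell$. ■

**Lemma 3.2** *For every $q\in[1,2]$ and $s\in\mathbb R$, there is $x\ge0$ such that*

$$
x^q+q(1-x)(1-s)\le1-\min\{1,s^2\}.
$$

**Proof.** If $s\ge q-1$, take $x=0$. The left side is $q(1-s)$, which is nonpositive when $s\ge1$ and at most $1-s^2$ otherwise. If $s<q-1$, then $s<q/2$, and we take $x=1-2s/q>0$. Concavity gives $x^{q/2}\le1+\frac q2(x-1)=1-s$. The left side is then at most $(1-s)^2+2s(1-s)=1-s^2$. ■

We can now quantify the gain from one more vector.

**Proposition 3.1** *Suppose that $g_j$, $j\in S$, are linearly independent and $\Phi(S)>0$. Then $|S|<c$, and there is an index $i$ with $g_i\notin\operatorname{span}\{g_j:j\in S\}$ such that*

$$
\Phi(S\cup\{i\})\le\Big(1-\frac1{c-|S|}\Big)\Phi(S). \tag{3.2}
$$

*Moreover, if $r'$ solves $(Q_{S\cup\{i\}})$ and $\sum_j(1-r_j')g_j=\sum_{j\in S\cup\{i\}}y_j'g_j$, then $y_i'>0$.*

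**Proof.** Since $r=0$ is infeasible, $|S|<c$. Let $L:=\{g_j:j\in S\}^\perp$, and define the Lagrangian

$$
\mathcal L(\zeta,\xi):=F(\zeta)+\xi^T\sum_j(1-\zeta_j)g_j .
$$

Let $r$ solve $(Q_S)$. This is a differentiable convex program with linear constraints. Hence there is a multiplier $\xi\in L$ such that $r$ minimizes $\mathcal L(\cdot,\xi)$ over $\mathbb R_+^N$, with value $\Phi(S)$. Put $J:=\{j:r_j>0\}$ and $W_j:=w_jr_j^{q_j}$. Then

$$
\sum_{j\in J}W_j=\Phi(S),\qquad \pi_j:=g_j^T\xi=q_jW_j/r_j>0\quad (j\in J).
$$

Apply Lemma 3.1 to the forms $\phi_j(\eta):=g_j^T\eta/\pi_j$ on $L$, and let $i\in J$ be the resulting index. Since $g_i^T\xi>0$, the vector $g_i$ is not in the span of $\{g_j:j\in S\}$.

Let $\xi'$ be a multiplier of $(Q_{S\cup\{i\}})$, so that $\xi'\in L$ and $g_i^T\xi'=0$. The numbers $s_j:=\phi_j(\xi-\xi')$ satisfy $s_i=1$ and $g_j^T\xi'=\pi_j(1-s_j)$. Because $\xi'$ is orthogonal to $\sum_j(1-r_j)g_j$, we have

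$$
\Phi(S\cup\{i\})\le\mathcal L(\zeta,\xi')=F(\zeta)+\sum_j(r_j-\zeta_j)g_j^T\xi'\qquad\forall\zeta\ge0 .
$$

Take $\zeta_j=0$ for $j\notin J$. For $j\in J$ take $\zeta_j=x_jr_j$, with $x_j$ given by Lemma 3.2 for $(q_j,s_j)$. This yields

$$
\Phi(S\cup\{i\})\le\sum_{j\in J}W_j\big[x_j^{q_j}+q_j(1-x_j)(1-s_j)\big]\le\Phi(S)-\sum_{j\in J}W_j\min\{1,s_j^2\}.
$$

Now (3.1), with $\ell=c-|S|$, gives (3.2). Finally,

$$
\Phi(S)\le\mathcal L(r',\xi)=\Phi(S\cup\{i\})+y_i'\pi_i,
$$

so $y_i'>0$. ■

This leads to a greedy method.

**Algorithm 3.1** *Let $1\le k\le c$ and set $S=\emptyset$.*

*(i) Add to $S$ an index $i$ that minimizes $\Phi(S\cup\{i\})$.*

*(ii) If $|S|<k$ and $\Phi(S)>0$, repeat Step (i). Otherwise return a solution $r$ of $(Q_S)$ and a vector $y$, supported in $S$, with $\sum_j(1-r_j)g_j=\sum_jy_jg_j$.*

**Theorem 3.1** *For every $0\le k\le c$, there are $r,y\in\mathbb R_+^N$ such that*

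$$
\|y\|_0\le k,\qquad\sum_j(1-r_j)g_j=\sum_jy_jg_j,\qquad F(r)\le\Big(1-\frac kc\Big)\sum_jw_j. \tag{3.3}
$$

*For $k\ge1$, Algorithm 3.1 solves at most $kN$ problems $(Q_S)$ and returns $r\ge0$ and $y$ satisfying (3.3), where $y$ may have negative entries.*

**Proof.** By Proposition 3.1, a greedy step taken at a positive value of $\Phi$ lowers that value. It therefore preserves linear independence and satisfies (3.2). The last assertion follows from

$$
\prod_{l=0}^{k-1}\Big(1-\frac1{c-l}\Big)=1-\frac kc. \tag{3.4}
$$

For the first assertion, call a pair $(r,y)\ge0$ *$l$-admissible* if $\|y\|_0\le l$ and the equation in (3.3) holds. Let $\Psi_l$ be the minimum of $F(r)$ over these pairs. It is attained because the vectors $r$ that occur form a nonempty finite union of polyhedra. As $\Psi_0\le\sum_jw_j$, by (3.4) it suffices to prove

$$
\Psi_{l+1}\le\Big(1-\frac1{c-l}\Big)\Psi_l\qquad(l<c).
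$$

We may assume that $\Psi_l>0$. Let $(r,y)$ attain $\Psi_l$, and let $S$ be the support of $y$. Then $|S|=l$ and the vectors $g_j$, $j\in S$, are linearly independent. Otherwise, by Carathéodory's theorem for cones, we could choose $y$ with fewer than $l$ nonzero entries. Moving one positive entry of $r$ into $y$ would then give a better $l$-admissible pair.

Since $y_j>0$ on $S$, the point $r$ is a local, and hence global, minimizer of $(Q_S)$. Thus $\Phi(S)=\Psi_l$. Take $i$, $r'$ and $y'$ from Proposition 3.1, and extend $y'$ by zeros. It remains to show that $y'\ge0$, and we already know that $y_i'>0$.

Suppose that $y_j'<0$ for some $j\in S$. On the segment from $(r,y)$ to $(r',y')$, take the first point at which a $y$-coordinate indexed by $S$ vanishes. This point is $l$-admissible and differs from $(r,y)$. By convexity its value is less than $\Psi_l$, a contradiction. ■

The factor $1-k/c$ is sharp, as is seen by taking a basis $g_1,\dots,g_c$ and equal weights.

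## 4 Efficiency of sparse tolls

For parameters $\nu\ge0$ and $\lambda\ge1+\nu$, define

$$
\psi_j(x):=x^{j+1}-1-\lambda x^j(x-1)+\nu(j+1)(x-1),\qquad j=0,\dots,n .
$$

The next result reduces the efficiency bounds to scalar inequalities. It combines Theorem 3.1 with the variational inequality argument of [5].

**Proposition 4.1** *Suppose that for each $j=0,\dots,n$ there are $\gamma_j,\beta_j\in\mathbb R$, $M_j\ge0$ and $q_j\in[1,2]$, with $\beta_j=0$ whenever $M_j=0$, such that*

$$
\psi_j(x)\le\gamma_j+M_jr^{q_j}+\beta_j(1-r)(x-1)\qquad\forall x\ge0,\ r\ge0. \tag{4.1}
$$

*Then, for every instance of degree at most $n$ and every $0\le k\le c$, there is a toll $u$ with $\|u\|_0\le k$ such that*

$$
T(v)\le\Big(1+\max_j\{\gamma_j+\sigma M_j\}\Big)T^*\qquad\forall v\in\mathcal E(u).
$$

*If all $\beta_j\ge0$, one can take $u\ge0$. If all $\beta_j\le0$, one can take $u\le0$.*

**Proof.** Let $\bar v$ be an SO flow and put $w_{aj}:=b_{aj}\bar v_a^{j+1}$, so that $\sum_{a,j}w_{aj}=T^*$. For each pair $(a,j)$ with $w_{aj}M_j>0$, let

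$$
h_{aj}:=\frac{w_{aj}\beta_j}{\bar v_a}\,e_a,
$$

and let $g_{aj}$ be the orthogonal projection of $h_{aj}$ onto $K$. Apply Theorem 3.1 to these projections, with weights $w_{aj}M_j$ and exponents $q_j$, to obtain $r$ and $y$. For all other pairs, set $h_{aj}=0$ and $r_{aj}=y_{aj}=0$. Define

$$
u:=\lambda^{-1}\sum_{a,j}y_{aj}h_{aj}.
$$

This vector has at most $k$ nonzero entries and has the asserted sign. By (3.3),

$$
\lambda u^T\delta=\sum_{a,j}(1-r_{aj})h_{aj}^T\delta\qquad\forall\delta\in K. \tag{4.2}
$$

Let $v\in\mathcal E(u)$ and $\delta:=v-\bar v\in K$. The equilibrium condition gives $(t(v)+u)^T\delta\le0$, and the optimality of $\bar v$ gives $\nabla T(\bar v)^T\delta\ge0$. Therefore

$$
T(v)-T^*\le\big[T(v)-T(\bar v)-\lambda t(v)^T\delta+\nu\nabla T(\bar v)^T\delta\big]-\lambda u^T\delta .
$$

The bracket is a sum over the pairs $(a,j)$. If $\bar v_a>0$, the corresponding term is $w_{aj}\psi_j(v_a/\bar v_a)$. If $\bar v_a=0$, it is $(1-\lambda)b_{aj}v_a^{j+1}\le0$ for $j\ge1$, and $(1+\nu-\lambda)b_{a0}v_a\le0$ for $j=0$.

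Apply (4.1) with $r=r_{aj}$ to the terms with $\bar v_a>0$. The linear parts cancel against $\lambda u^T\delta$ by (4.2). Using (3.3) once more, we obtain

$$
T(v)-T^*\le\sum_{a,j}w_{aj}\big(\gamma_j+M_jr_{aj}^{q_j}\big)\le\sum_{a,j}w_{aj}(\gamma_j+\sigma M_j),
$$

and the bound follows. ■

We shall use two inequalities, valid for all $x,r\ge0$:

$$
1-x\le r-(1-r)(x-1), \tag{4.3}
$$

$$
(x-1)(3-x)\le r^2+2(1-r)(x-1). \tag{4.4}
$$

The differences between their right and left sides are $rx$ and $(r-x+1)^2$, respectively.

**Theorem 4.1** *For all $0\le k\le c$,*

$$
R_1(k,c)=\frac43-\frac{k}{3c}.
$$

*Given an affine instance, an SO flow and a basis of $K$, a toll that meets this bound can be found by solving at most $2k|\mathcal A|$ convex quadratic programs.*

**Proof.** The lower bound is Proposition 2.2(i). For the upper bound, take $\lambda=4/3$ and $\nu=0$. Then

$$
\psi_0(x)=\tfrac13(1-x),\qquad\psi_1(x)=\tfrac13(x-1)(3-x).
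$$

By (4.3) and (4.4), condition (4.1) holds with $\gamma_0=\gamma_1=0$, $M_0=M_1=1/3$, $(q_0,\beta_0)=(1,-1/3)$ and $(q_1,\beta_1)=(2,2/3)$. Proposition 4.1 gives $R_1(k,c)\le1+\sigma/3$.

In the proof of that proposition, the condition $y\ge0$ serves only to fix the sign of $u$. We may therefore compute $y$ by Algorithm 3.1. Here $N\le2|\mathcal A|$, and each $(Q_S)$ is a convex quadratic program. ■

The greedy sets are nested. Thus a single order of installing toll links meets the guarantee for every $k$, provided that the toll levels are adjusted after each installation.

**Theorem 4.2** *For all $n\ge1$ and $0\le k\le c$, we have $R_n^-(k,c)=\Gamma_n(k/c)$.*

**Proof.** By Proposition 2.2(ii), only the upper bound remains. Write $\Gamma=\Gamma_n(\theta)$, and take $\nu=0$ and $\lambda=(n+1)z/D>1$. Then

$$
\chi_j(x):=1+\psi_j(x)=x^j\big((n+1)z-nx\big)/D .
$$

The maximum of $\chi_n$ on $[0,\infty)$ is $\chi_n(z)=\Gamma$. The function $\chi_0$ is decreasing, and $\chi_0(\theta)=\Gamma$ by (1.2). Since $x^j\le\max\{1,x^n\}$, it follows that

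$$
\chi_j(x)\le\max\{0,\chi_0(x),\chi_n(x)\}\le\Gamma\qquad\forall x\ge\theta. \tag{4.5}
$$

We claim that some $M_j\ge0$ satisfies

$$
\chi_j(x)\le\Gamma+M_j(\theta-x)\qquad\forall x\ge0. \tag{4.6}
$$

Put $x_j:=j(n+1)z/((j+1)n)$. The function $\chi_j$ is increasing on $[0,x_j]$, and it is decreasing and concave on $[x_j,\infty)$. If $\theta\le x_j$, then (4.5) gives (4.6) with $M_j=0$. Otherwise take $M_j:=-\chi_j'(\theta)>0$. The tangent at $\theta$ lies above $\chi_j$ on $[x_j,\infty)$ by concavity, and hence also on $[0,x_j]$ by monotonicity. Together with $\chi_j(\theta)\le\Gamma$, this proves the claim.

Inequality (4.6) says that $\psi_j(x)\le(\Gamma-1-\sigma M_j)+M_j(1-x)$. By (4.3), condition (4.1) holds with $\gamma_j=\Gamma-1-\sigma M_j$, $q_j=1$ and $\beta_j=-M_j\le0$. Proposition 4.1 now gives the result. ■

An estimate of the type (4.5) also underlies the analysis of SCALE in [3, 12]. There, the leader's traffic keeps every link flow above $\theta$ times its optimal value. Here no such lower bound holds, and Theorem 3.1 takes its place.

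**Corollary 4.1** *For all $n\ge1$ and $0\le k\le c$,*

$$
1+\sigma(\rho_n-1)\le R_n(k,c)\le\Gamma_n(\theta)\le1+\frac{\sigma n}{1+\ln(1+\sigma n)}.
$$

*In particular, for every $\theta_0<1$, we have $R_n(k,c)-1=(1+o(1))\,\sigma(\rho_n-1)$ as $n\to\infty$, uniformly over $k/c\le\theta_0$.*

**Proof.** The first two inequalities follow from Proposition 2.2(i) and Theorem 4.2. The third follows from

$$
D=1+(n+1)(z-1)\ge1+\ln z^{n+1}=1+\ln(D+\sigma n)\ge1+\ln(1+\sigma n).
$$

For the last assertion, note that $\rho_n-1=n/D_n(0)$ and

$$
D_n(0)=1+(n+1)\big((n+1)^{1/n}-1\big)=(1+o(1))\ln n. \qquad ■
$$

We finally consider the case in which subsidies are forbidden.

**Theorem 4.3** *For all $n\ge1$ and $0\le k\le c$, we have $R_n^+(k,c)\ge R_n^-(k,c)$. For affine costs,*

$$
1+\frac{\sigma}{1+2\sqrt\sigma}\le R_1^+(k,c)\le1+\frac{\sigma}{1+2\sigma}.
$$

**Proof.** The lower bounds follow from Proposition 2.2(iii) and Theorem 4.2. For the upper bound, put $\kappa:=\sigma/(1+2\sigma)\le1/3$, and take $\lambda=2-2\kappa$ and $\nu=1-3\kappa$. Then

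$$
\psi_0(x)=\kappa(1-x)\le\kappa,\qquad\psi_1(x)=(1-2\kappa)(x-1)(3-x).
$$

By (4.4), condition (4.1) holds with $\gamma_0=\kappa$, $M_0=\beta_0=\gamma_1=0$, $M_1=1-2\kappa$, $\beta_1=2M_1$ and $q_0=q_1=2$. Since $\sigma M_1=\kappa$, Proposition 4.1 gives the bound. ■

For example, take affine costs and $k=c-1$. The worst-case relative loss is exactly $1/(3c)$ when both signs are allowed, and exactly $1/(c+2\sqrt c)$ with subsidies alone. With nonnegative tolls alone, it lies between $1/(c+2\sqrt c)$ and $1/(c+2)$. Either sign restriction therefore triples this loss as $c\to\infty$.

## 5 Quartic link costs

The Bureau of Public Roads functions used in [8] have degree four. For this degree, exponents $q_j$ strictly between $1$ and $2$ give a bound that is linear in $k$. It improves on Corollary 4.1 when $k$ is close to $c$.

**Theorem 5.1** *For all $0\le k\le c$,*

$$
1+1.15\,(1-k/c)\le R_4(k,c)\le1+1.52\,(1-k/c).
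$$

**Proof.** The lower bound follows from Proposition 2.2(i), since $\rho_4>2.15$.

For the upper bound, take $\lambda=4$ and $\nu=1.48$. Then $\psi_0(x)=1.52(1-x)$, so (4.3) gives (4.1) for $j=0$ with $\gamma_0=0$ and $M_0=1.52$. For $1\le j\le4$, expansion gives $\psi_j(1+s)=\beta_js-P_j(s)$, where

$$
(\beta_1,\beta_2,\beta_3,\beta_4)=(0.96,\ 3.44,\ 5.92,\ 8.4),
$$

$$
P_1=3s^2,\qquad P_2=5s^2+3s^3,\qquad P_3=6s^2+8s^3+3s^4,\qquad P_4=(1+s)P_3 .
$$

Each $P_j$ has nonnegative coefficients and is nonnegative on $[-1,\infty)$.

Fix $j$ and let $\bar s>0$ solve $P_j'(\bar s)=\beta_j$. Put $H:=P_j(\bar s)$, $\alpha:=\beta_j\bar s/H\ge2$ and $q_j:=\alpha/(\alpha-1)\in(1,2]$. For $s\ge-1$, write $\xi:=s/\bar s$ and $\xi_+:=\max\{\xi,0\}$. Then $P_j(s)\ge H\xi_+^\alpha$. For $s\ge0$ this is the weighted arithmetic-geometric mean inequality, and for $s<0$ it is the nonnegativity of $P_j$. Young's inequality gives $\alpha r\xi\le\xi_+^\alpha+(\alpha-1)r^{q_j}$ for $r\ge0$. Hence

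$$
\psi_j(1+s)\le H(\alpha\xi-\xi_+^\alpha)\le(\alpha-1)Hr^{q_j}+\beta_j(1-r)s .
$$

This is (4.1) with $\gamma_j=0$ and

$$
M_j=(\alpha-1)H=\max_{s\ge0}\{\beta_js-P_j(s)\}.
$$

Keeping only the quadratic term of $P_j$ gives $M_1\le0.96^2/12$, $M_2\le3.44^2/20$ and $M_3\le5.92^2/24$. All three are less than $1.47$. The function $\varphi(s):=8.4s-P_4(s)$ satisfies $\varphi(0.3)=1.50561$, $\varphi'(0.3)=-0.2895$, and $\varphi''\le-12$ on $[0,\infty)$. Thus $M_4\le1.50561+0.2895^2/24<1.51$. Proposition 4.1 completes the argument. ■

The Nguyen–Dupuis network [15] used in [8] has 13 nodes and 19 links, so $c\le7$. By Proposition 2.1, a local minimizer of (1.1) on this network never has more than seven toll links. This agrees with the plateau at seven in [8, Table 3]. In the two columns that report eight and nine toll links, the extra tolls are below $3\times10^{-3}$.

Theorem 5.1 shows that on this network five tolls always give a cost of at most $1.44\,T^*$, and six give at most $1.22\,T^*$. This holds for all demands, capacities and free-flow times. The general guarantee without tolls is about $2.15\,T^*$.

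We have not determined the exact value of $R_n^+(k,c)$, or that of $R_n(k,c)$ for $n\ge2$, when $0<k<c$. We conjecture that the latter equals the lower bound $1+(1-k/c)(\rho_n-1)$.
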